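# Uniqueness Theorems for k-Means and Min-Sum Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The property-based theory of clustering aims to tell users which algorithm to choose from the behaviour they require. Its strongest results are characterizations, which show that a list of properties is met by one method or family and by nothing else. These exist for linkage-based methods, but have been missing for $k$-means and min-sum.

We characterize both. Our properties concern only the partitions that an algorithm returns on weighted data, and none mentions a center, an objective function or a ranking of clusterings. On Euclidean data, six properties hold if and only if the algorithm minimizes $\sum_i w(C_i)^{1+\beta}\,\mathrm{Var}(C_i)$ for a fixed $\beta\in\{-1\}\cup[0,1]$. Requiring convex clusters leaves only $k$-means. Requiring Kleinberg's consistency instead leaves only min-sum. On arbitrary dissimilarities, the six properties alone characterize min-sum.

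## 1 Introduction

Different clustering algorithms return different answers on the same data, and a user needs grounds for choosing among them. One approach is to describe algorithms by properties of their input-output behaviour, so that the user can decide which properties suit the application. For single-linkage, short lists of properties are known that no other algorithm satisfies.

Ackerman, Ben-David, Brânzei and Loker [1] observed that this theory offered no reason to choose $k$-means, despite its success in practice. They attached weights to the data and showed that the response to weights separates $k$-means from the classical linkage methods. Their categories do not identify $k$-means, however. It shares a category with $k$-median, $k$-medoids, min-sum and several heuristics. The question remains: *which requirements on an algorithm's behaviour force it to be $k$-means?*

We answer this question in the weighted setting. The central property is *reinforcement*: if two sets of features lead to the same clustering, then using all the features together leads to it as well. We also require that deleting a cluster preserve the remaining ones, and that splitting a point into copies preserve the output. Together with three regularity conditions, this forces the algorithm to be an exact global optimizer of an objective from a one-parameter family. The possible parameters form an interval, with $k$-means and min-sum at its ends, and one isolated point.

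The main difficulty is that no objective function is given. The algorithm names its chosen clusterings and says nothing about the others. Reinforcement implies that the inputs leading to a given clustering form a convex cone, but a partition into convex cones need not arise from any objective. We recover the objective by adding a very light point to data on which two clusterings tie, and moving it through space. How the tie shifts as this point changes clusters determines the boundary between the two clusterings, up to three constants. Adding a distant cluster then fixes their ratios.

### 1.1 Related Work

Single-linkage has been characterized by Jardine and Sibson [12], Bosagh Zadeh and Ben-David [6], and Carlsson and Mémoli [8]. Ackerman, Ben-David and Loker characterized the linkage-based family [2] and tabulated properties of other methods, including $k$-means and min-sum [3]. The characterization of other functions, and of min-sum in particular, is left for future work in [6]. Bosagh Zadeh and Carlsson [7] characterize a different method, Max-Sum, through minimum cut trees. Recently, Kuroda et al. [14] showed that hierarchical versions of Kleinberg's axioms [13] admit uncountably many methods.

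A second line of work starts from a numerical criterion and imposes axioms on it. The closest examples are those of Wright [17, 18] and of Puzicha, Hofmann and Buhmann [15]. There the existence of an objective is a hypothesis, whereas here it is the main conclusion. We know of no earlier characterization of $k$-means or min-sum in terms of output partitions alone. The family of objectives that we obtain was studied algorithmically by Inaba, Katoh and Imai [11].

Most of our properties have precedents. Locality is from [2], convexity is from Fisher and Van Ness [10], and consistency is from [13]. Our treatment of duplicates and vanishing weights adapts Wright's two axioms on mass [17]. Reinforcement is borrowed from the characterizations of scoring rules in voting by Smith [16] and Young [19], and has also been used for the consensus of classifications [5]. Separating convex cones and symmetrizing, as we do in Section 4.1, follows that tradition.

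## 2 Preliminaries

A *weighted data set* $(w[X],d)$ consists of a finite set $X$, weights $w:X\to(0,\infty)$, and a dissimilarity $d\in\mathcal D(X)$. We consider two models.

- In the *general model*, $\mathcal D(X)$ contains all symmetric $d:X\times X\to[0,\infty)$ with $d(x,x)=0$.
- In the *Euclidean model*, the elements of $X$ are placed at points of some $\mathbb R^p$, not necessarily distinct, and $d(x,y)=\|x-y\|^2$. The dimension $p$ is arbitrary. Thus $d$ records the configuration up to isometry.

We view $d$ as a vector indexed by unordered pairs. In both models $\mathcal D(X)$ is a closed convex cone with non-empty interior. The interior consists of the positive vectors in the first model, and of the affinely independent configurations in the second. We write $X+a$ for $X\cup\{a\}$. Every interior point of $\mathcal D(X)$ extends to an interior point of $\mathcal D(X+a)$.

A *$k$-clustering* is a partition $C=\{C_1,\dots,C_k\}$ of $X$ into non-empty clusters. A *clustering algorithm* $\mathcal A$ maps each data set and each $2\le k\le|X|$ to a non-empty set of $k$-clusterings, its *outputs*. Several outputs represent a tie. The dissimilarity $\delta_C$ equals $0$ within the clusters of $C$ and $1$ between them. It belongs to both models.

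Let $w(B)=\sum_{x\in B}w(x)$. For real $\beta$, define

$$S_\beta(C)=\sum_{i=1}^k w(C_i)^{\beta-1}\sum_{\{x,y\}\subseteq C_i}w(x)w(y)\,d(x,y).$$

This is a linear functional of $d$. The algorithm $\mathcal A_\beta$ outputs all $k$-clusterings that minimize it. In the Euclidean model,

$$S_\beta(C)=\sum_i w(C_i)^{\beta}\sum_{x\in C_i}w(x)\|x-m_i\|^2=\sum_i w(C_i)^{1+\beta}\,\mathrm{Var}(C_i),$$

where $m_i$ and $\mathrm{Var}(C_i)$ are the weighted mean and variance of $C_i$. So $\mathcal A_0$ is *$k$-means*, $\mathcal A_1$ is *min-sum*, and $\mathcal A_{-1}$ minimizes the sum of the cluster variances.

## 3 Basic Properties

### 3.1 Structural Properties

The first three properties describe changes to the data that should preserve a clustering.

**Definition 1 (Locality).** If $C$ is output, then any two or more of its clusters form an output on the data restricted to their union, with $k$ reduced accordingly.

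**Definition 2 (Duplication).** Suppose $C$ is output. Replace a point $x$ by two copies whose weights sum to $w(x)$. The copies have dissimilarity $0$ to each other and inherit the other dissimilarities of $x$. Then $C$, with both copies in place of $x$, is output.

**Definition 3 (Reinforcement).** If $C$ is output on $(w[X],d)$ and on $(w[X],d')$, then it is output on $(w[X],d+d')$.

In the Euclidean model, $d+d'$ is the result of concatenating the two feature vectors of each element. Reinforcement thus says that two sets of features that agree on a clustering do not overturn it when combined.

### 3.2 Regularity Properties

**Definition 4 (Invariance).** Relabelling the points relabels the outputs. Multiplying $d$ or $w$ by a positive constant does not change the outputs.

**Definition 5 (Decisiveness).** For every $k$-clustering $C$, the only $k$-clustering output on $\delta_C$ is $C$. For fixed $w[X]$ and $k$, the dissimilarities with a single output are dense in $\mathcal D(X)$.

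**Definition 6 (Continuity).** Suppose a $k$-clustering $C$ is output on $(w_n[X],d_n)$ for all $n$, where $d_n\to d$ and $w_n\to w\ge0$. Let $Y=\{x:w(x)>0\}$. If $Y=X$, or if $Y$ contains $k$ points with positive pairwise dissimilarities, then the restriction of $C$ to $Y$ is a $k$-clustering that is output on $(w[Y],d)$.

Continuity says that points of vanishing weight have vanishing influence. In particular, any $k$ points with positive pairwise dissimilarities can be separated by making them heavy. This is the weight-separability of [1].

We call Definitions 1–6 the *basic properties*.

### 3.3 Convexity and Consistency

Two classical properties distinguish among the algorithms that have the basic ones.

**Definition 7 (Convexity).** On Euclidean data with distinct points, the clusters of every output have pairwise disjoint convex hulls.

**Definition 8 (Consistency).** If $C$ is output on $d$, and $d'\in\mathcal D(X)$ satisfies $d'\le d$ within the clusters of $C$ and $d'\ge d$ between them, then $C$ is output on $d'$.

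Table 1 states our results. Section 4 derives the objective function, and Section 5 determines the exponent in each case.

| Requirements | Euclidean model | General model |
|---|---|---|
| Basic properties | $\mathcal A_\beta$ for $\beta\in\{-1\}\cup[0,1]$ | Min-sum |
| Basic properties and convexity | $k$-means | (not defined) |
| Basic properties and consistency | Min-sum | Min-sum |

*Table 1: Each entry lists all algorithms that meet the requirements.*

## 4 From Properties to an Objective

In this section $\mathcal A$ is any algorithm with the basic properties, in either model. We prove that $\mathcal A=\mathcal A_\beta$ for some real $\beta$.

### 4.1 Cells and Separators

Fix $w[X]$ and $k$. The *cell* $K_C$ is the set of $d$ on which $C$ is output. By invariance, reinforcement and continuity, it is a closed convex cone. The other cells miss $\delta_C$, so $K_C$ contains all points of $\mathcal D(X)$ near $\delta_C$. Hence $K_C$ is the closure of its interior. By decisiveness the interiors are disjoint, so $C$ is the only output at an interior point of $K_C$.

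For $d\in\mathcal D(X)$ and small $t>0$ we have $\delta_C+td\in K_C$. Therefore:

$$\text{a linear functional that is }\le0\text{ on }K_C\text{ and vanishes at }\delta_C\text{ is }\le0\text{ on }\mathcal D(X).\tag{1}$$

A *separator* for distinct $C,C'$ is a non-zero linear functional $L$ with $L\le0$ on $K_C$ and $L\ge0$ on $K_{C'}$. Separators exist by convexity, and (1) gives $L(\delta_C)<0<L(\delta_{C'})$.

Call $C$ and $C'$ *adjacent* if they are exactly the clusterings output somewhere on some open ball $U\subseteq\mathcal D(X)$. Then $L$ takes both signs on $U$. Within $U$, the only output is $C$ where $L<0$ and $C'$ where $L>0$, and both are output where $L=0$. So the separator of adjacent clusterings is unique up to a positive factor.

Every linear functional can be written uniquely as

$$L(d)=\sum_{\{x,y\}}\varphi(x,y)\,w(x)w(y)\,d(x,y).$$

We call $\varphi$ its *kernel*. The *blocks* of $C,C'$ are the non-empty sets $C_i\cap C'_j$, and their *table* is the matrix $(w(C_i\cap C'_j))_{i,j}$.

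**Lemma 1.** *For each table of two distinct $k$-clusterings, there is a symmetric function on pairs of blocks that is the kernel of a separator for every $w[X],C,C'$ with that table.*

*Proof.* First let the table $P$ be rational, and let $N=n!$ be large. Form a set $X_N$ with $NP_{ij}$ points of weight $1/N$ in block $(i,j)$. Average a separator on $X_N$ over all permutations that preserve each block. By invariance, the average satisfies the separating inequalities. It is negative at $\delta_C$, and its kernel depends only on blocks. Normalize this function of pairs of blocks to have norm one.

Any weighted set with table $P$ and weights in $\frac1N\mathbb Z$ becomes $X_N$ by repeated duplication, which preserves outputs and the value of the functional. So the inequalities hold on all such sets. A limit point $\varphi_P$ as $n\to\infty$ satisfies them for all rational weights with table $P$.

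For arbitrary $P$, take rational tables $P_n\to P$ with the same blocks, and a limit point $\varphi$ of $\varphi_{P_n}$. Given $w$ with table $P$, choose rational $w_n\to w$ with table $P_n$. By continuity, an interior point of $K_C$ for $w$ lies in $K_C$ for $w_n$ when $n$ is large, and likewise for $C'$. So $\varphi$ satisfies the inequalities for $w$.

Finally, split every point into two copies. On the enlarged set the functional is non-zero, hence negative at $\delta_C$. It has the same value at $\delta_C$ on $X$, so it is non-zero there too. ∎

### 4.2 Light Points

We next determine how $\mathcal A$ assigns a light point $a$ to one of two clusters $B,B'$. Write

$$\bar d(B,B')=\frac{1}{w(B)w(B')}\sum_{x\in B,\,y\in B'}w(x)w(y)\,d(x,y),$$

allowing $B=B'$. A *rule* for positive numbers $(\varepsilon,u,v)$ is a unit vector $(\lambda,\lambda',\nu,\rho,\rho')$ such that

$$M=\lambda\,\bar d(a,B)-\lambda'\,\bar d(a,B')+\nu\,\bar d(B,B')+\rho\,\bar d(B,B)+\rho'\,\bar d(B',B')$$

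is a separator for $\{B+a,B'\}$ and $\{B,B'+a\}$ whenever $a,B,B'$ have weights $\varepsilon,u,v$. Rules exist by Lemma 1. A rule remains one when the triple is scaled. Its *reverse* $(\lambda',\lambda,-\nu,-\rho',-\rho)$ is a rule for $(\varepsilon,v,u)$.

A *limit rule* at $(u,v)$ is a limit of rules for triples tending to $(0,u,v)$. For $x\in B\cup B'$, let $M[x]$ be the functional on $\mathcal D(B\cup B')$ obtained by substituting $x$ for $a$.

**Lemma 2.** *There is a real $\beta$ such that every limit rule $M$, at every $(u,v)$, satisfies the following.*

1. *If $\{B,B'\}$ is output on $d$, then $M[x](d)\le0$ for $x\in B$ and $M[x](d)\ge0$ for $x\in B'$.*
2. *$\nu=0$, $\lambda,\lambda'>0$, and $\lambda/\lambda'=(u/v)^\beta$.*

*Proof.* Let $M$ be the limit of rules for $(\varepsilon_n,u_n,v_n)$.

**Step 1: Part 1.** We may assume that $d$ is interior to the cell of $\{B,B'\}$. Rescale the weights in $B$ and $B'$ to totals $u_n+\varepsilon_n$ and $v_n$. For large $n$ the output is unchanged. Split off from $x\in B$ a copy $a$ of weight $\varepsilon_n$. By duplication $\{B+a,B'\}$ is output, so the $n$th rule is non-positive on this data. Now take the limit. The case $x\in B'$ is symmetric.

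**Step 2: $-\lambda<\nu<\lambda'$.** For $x\in B$, Part 1 gives $M[x](\delta_{\{B,B'\}})=\nu-\lambda'\le0$. Suppose equality holds. By (1), $M[x]\le0$ on all of $\mathcal D(B\cup B')$, for every choice of $B,B',x$. Let $w(x)\to0$ while keeping $w(B)=u$, so that $x$ plays the role of $a$. This gives $M\le0$ on all data.

For $x'\in B'$, Part 1 now shows that $M[x']$ vanishes on a cell, and hence identically. Letting $w(x')\to0$ gives $M=0$ on all data. Taking $|B|=|B'|=2$, all five coefficients vanish, a contradiction. The other inequality follows by reversal.

**Step 3: $\nu=0$.** Take points $a,b_1,b_2,b_3$, where $a$ has weight $\varepsilon_n$ and the other weights have positive limits. Choose rules for the pairs $(b_1,b_2)$, $(b_2,b_3)$, $(b_3,b_1)$, converging along a subsequence to $M_1,M_2,M_3$. Fix an interior $d$. By continuity, for large $n$ every output $3$-clustering joins $a$ to some $b_i$. By locality, the $i$th rule is then non-positive and the cyclically preceding one is non-negative. Hence

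$$M_1(d),\,M_2(d),\,M_3(d)\text{ are neither all positive nor all negative.}\tag{2}$$

Apply this with weights $u_n,v_n,v_n$. Use the given rules for $(b_1,b_2)$ and their reverses for $(b_3,b_1)$. For $(b_2,b_3)$ use the normalized sum of a rule and its reverse. By Step 2, up to a positive factor in $M_2$,

$$\begin{aligned}
M_1&=\lambda d(a,b_1)-\lambda'd(a,b_2)+\nu d(b_1,b_2),\\
M_2&=d(a,b_2)-d(a,b_3),\\
M_3&=-\lambda d(a,b_1)+\lambda'd(a,b_3)-\nu d(b_1,b_3).
\end{aligned}$$

By Step 2, $M_1$ takes both signs on $\mathcal D(\{a,b_1,b_2\})$, so it vanishes at an interior point. Extend this to an interior point where $b_3$ has the same dissimilarities to $a$ and $b_1$ as $b_2$ does. In the Euclidean model, obtain $b_3$ by rotating $b_2$ slightly about the line through $a$ and $b_1$.

All three functionals vanish at this point. If $\nu\ne0$ they are linearly independent, so a perturbation makes them all positive, contrary to (2). Thus $\nu=0$, and $\lambda,\lambda'>0$ by Step 2.

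Call $\lambda/\lambda'$ the *ratio* of a limit rule. For arbitrary weights of the $b_i$, we now know that $M_i$ is a positive multiple of $r_i\,d(a,b_i)-d(a,b_{i+1})$, where $r_i$ is its ratio and $b_4=b_1$. The values $d(a,b_i)$ can be any positive numbers, by placing the $b_i$ on orthogonal axes through $a$. So (2) implies

$$r_1r_2r_3=1.\tag{3}$$

**Step 4: Comparing ratios.** Let triples $(\varepsilon_n,u_n,v_n)$ and $(\varepsilon'_n,u'_n,v'_n)$ each sum to one and have a common limit $(0,u,v)$. Suppose their rules converge, with limiting ratios $r$ and $r'$. We claim that

$$u_n>u'_n\text{ and }v_n<v'_n\text{ for all }n\quad\Longrightarrow\quad r\le r'.\tag{4}$$

Give three points $b,a,c$ the weights $u'_n,\ 1-u'_n-v_n,\ v_n$, and fix an interior $d$. For large $n$, each output $2$-clustering joins $a$ to $b$ or to $c$.

If $a$ joins $b$ infinitely often, split off a copy of $a$ with weight $\varepsilon_n$. Without this copy the clusters have weights $u_n,v_n$, so the first rule applies. In the limit, $r\,d(a,b)\le d(a,c)$. If $a$ joins $c$ infinitely often, splitting off weight $\varepsilon'_n$ similarly gives $r'\,d(a,b)\ge d(a,c)$. If $r'<r$, both conclusions fail when $r'<d(a,c)/d(a,b)<r$. This proves (4).

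**Step 5: The ratio is a power.** Let $R(t)$ be the set of ratios of limit rules with $u/v=t$. For $\eta>0$, let $J_\eta$ be the set of $t$ for which $R(t)$ contains two numbers with quotient at least $1+\eta$.

Suppose $t_n\in J_\eta$ decreases strictly to $t>0$. A limit of limit rules is a limit rule. So, along a subsequence, the two witnessing limit rules converge, with limiting ratios $r\ge(1+\eta)r'$. Approximate the first witness at $t_n$ and the second witness at $t_{n+1}$ by rules for triples that sum to one. As $t_n>t_{n+1}$, sufficiently close approximations satisfy the hypothesis of (4). This is a contradiction.

Thus each point of $J_\eta$ has an interval immediately to its right that misses $J_\eta$, so $J_\eta$ is countable. It follows that $R(t)$ is a singleton for all but countably many $t$.

Given any $u,v$, choose $s$ so that $R(v/s)$ and $R(s/u)$ are singletons. Equation (3), with $b_3$ of weight $s$, determines the ratio of every limit rule at $(u,v)$. Hence $R(t)=\{r(t)\}$ for all $t$. The function $r$ is continuous, by compactness and since limits of limit rules are limit rules. By (3) it is multiplicative, so $r(t)=t^\beta$. ∎

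For the rest of this section we fix this $\beta$ and write $S=S_\beta$.

### 4.3 Adjacent Clusterings

Let $C,C'$ be adjacent, with ball $U$, separator $L$ and kernel $\varphi$. Let $s,s'$ be the kernels of $S(C),S(C')$. Thus $s(x,y)=w(C_i)^{\beta-1}$ if $x,y\in C_i$, and $s(x,y)=0$ if $C$ separates $x$ from $y$.

By Lemma 1, $\varphi$ depends only on blocks. If a block $\alpha$ has at least two points, we can therefore define $\varphi(\alpha,y)$ for every $y\in X$ as $\varphi(x,y)$, for any $x\in\alpha\setminus\{y\}$. We use the same notation for $s$ and $s'$, and for pairs of blocks.

Add a point $a$ of weight $\varepsilon$, and regard functionals on $\mathcal D(X)$ as functionals on $\mathcal D(X+a)$. Let $C^i$ be $C$ with $a$ added to $C_i$, and define $C'^j$ similarly. Choose rules $M^\varepsilon_{ii'}=-M^\varepsilon_{i'i}$ for the pairs $(C_i,C_{i'})$, and $N^\varepsilon_{jj'}=-N^\varepsilon_{j'j}$ for the pairs $(C'_j,C'_{j'})$. Restrict $\varepsilon$ to a sequence tending to $0$ along which these converge to limit rules $M_{ii'}$ and $N_{jj'}$.

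We call $C_i$ *eligible* at $d\in\mathcal D(X+a)$ if $M_{ii'}(d)\le0$ for all $i'\ne i$. Eligibility of $C'_j$ is defined in the same way from the $N_{jj'}$.

**Lemma 3.** *Let $d_1$ be an interior point of $\mathcal D(X+a)$ whose restriction lies in $U$, with $L(d_1)=0$.*

1. *Each of $C$ and $C'$ has an eligible cluster at $d_1$.*
2. *If the eligible clusters are exactly $C_i$ in $C$ and $C'_j$ in $C'$, then $C^i$ and $C'^j$ are adjacent for small $\varepsilon$. Their separators, suitably scaled, converge to $L$.*
3. *Suppose the eligible clusters are exactly $C_i,C_{i'}$ in $C$ and $C'_j$ in $C'$. If $\alpha=C_i\cap C'_j$ and $\alpha'=C_{i'}\cap C'_j$ each have at least two points, then for some real $\mu$,*

$$\varphi(\alpha,y)-\varphi(\alpha',y)=\mu\,\big(s(\alpha,y)-s(\alpha',y)\big)\quad\text{for all }y\in X.\tag{5}$$

*Proof.* Take a small closed ball $\mathcal B$ around $d_1$. By continuity and compactness, for small $\varepsilon$ every output on $\mathcal B$ restricts to $C$ or $C'$. By locality, $C^i$ is output only where all $M^\varepsilon_{ii'}\le0$, and similarly for $C'^j$. So, if $\mathcal B$ and $\varepsilon$ are small enough, $a$ can join only clusters that are eligible at $d_1$.

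At any fixed point of $\mathcal B$ with $L<0$, all outputs restrict to $C$ once $\varepsilon$ is small. Where $L>0$, they restrict to $C'$. This proves Part 1 and the adjacency in Part 2.

For the convergence, scale the separators to have the same norm as $L$. Any limit point is $\le0$ where $L<0$ in $\mathcal B$, and $\ge0$ where $L>0$. It therefore equals $L$.

For Part 3, write $M^\varepsilon=M^\varepsilon_{ii'}$ and $M=M_{ii'}$. Both $M$ and $L$ vanish at $d_1$. They are linearly independent, since only $M$ involves $a$. Let $L_1^\varepsilon$ and $L_2^\varepsilon$ be separators from Lemma 1 for $(C^i,C'^j)$ and $(C^{i'},C'^j)$, scaled to have the same norm as $L$.

Within $\mathcal B$, a limit point of $L_1^\varepsilon$ is $\le0$ on $\{L<0,M<0\}$ and $\ge0$ on $\{L>0\}$. It vanishes on a relatively open part of the hyperplane $L=0$, so it equals $L$. Thus $L_1^\varepsilon\to L$, and likewise $L_2^\varepsilon\to L$.

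Only $C^i,C^{i'},C'^j$ can be output on $\mathcal B$. Each of the sign patterns $(+,-,-)$ and $(-,+,+)$ for $(L_1^\varepsilon,L_2^\varepsilon,M^\varepsilon)$ would exclude all three. Consequently $L_1^\varepsilon L_2^\varepsilon\ge0$ on the hyperplane $M^\varepsilon=0$ inside $\mathcal B$.

For small $\varepsilon$, the hyperplanes $L_1^\varepsilon=0$ and $M^\varepsilon=0$ are distinct and meet in the interior of $\mathcal B$. Approaching their intersection from both sides within $M^\varepsilon=0$ shows that $L_2^\varepsilon$ vanishes on it. Hence

$$\kappa_\varepsilon L_1^\varepsilon-L_2^\varepsilon=\mu_\varepsilon M^\varepsilon$$

for some scalars. Independence of $L$ and $M$ gives $\kappa_\varepsilon\to1$.

Compare the coefficients of $d(a,y)$ in this identity, divided by $\varepsilon w(y)$. For $L_1^\varepsilon$, the point $a$ lies in the same block as $\alpha$. Its kernel at $(a,y)$ thus equals its kernel at $(x,y)$ for $x\in\alpha\setminus\{y\}$, which tends to $\varphi(\alpha,y)$. Treating $L_2^\varepsilon$ similarly, the left side tends to $\varphi(\alpha,y)-\varphi(\alpha',y)$.

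By Lemma 2, the right side is $\mu_\varepsilon/\varepsilon$ times a vector that tends to a positive multiple of the non-zero vector $s(\alpha,\cdot)-s(\alpha',\cdot)$. So $\mu_\varepsilon/\varepsilon$ converges, and (5) follows. ∎

We now move $a$ through space and combine the relations (5). Let $T$ be the functional with constant kernel $1$.

**Lemma 4.** *Let $k\ge3$, and let $C,C'$ be adjacent $k$-clusterings with at most one common cluster. Then their separator lies in the span of $S(C)$, $S(C')$ and $T$.*

*Proof.* Choose $d_0\in U$ with $L(d_0)=0$, such that each of the finitely many functionals $M_{ii'}[x]$ and $N_{jj'}[x]$ is either non-zero at $d_0$ or a multiple of $L$. Let $E$ be the set of interior points of $\mathcal D(X+a)$ that extend $d_0$. It is non-empty, convex and open in the coordinates $(d(a,y))_{y\in X}$. Its closure contains every extension of $d_0$, including those where $a$ is a copy of a point of $X$.

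By Lemma 2, the coefficient of $d(a,y)$ in $M_{ii'}$ is positive on $C_i$, negative on $C_{i'}$, and zero elsewhere. The analogous statement holds for $N_{jj'}$. Since $C,C'$ share at most one cluster, the equations $M_{ii'}=0$ for $i<i'$ and $N_{jj'}=0$ for $j<j'$ define distinct hyperplanes in these coordinates.

At a point of $E$ off these hyperplanes, exactly one $C_i$ and one $C'_j$ are eligible. Call the pairs $(i,j)$ that arise in this way *active*.

**Step 1: We may assume that $|C_i\cap C'_j|\ge2$ for every active pair.** We use induction on $\sum_{i,j}\max(0,2-|C_i\cap C'_j|)$, over all weighted sets. Suppose some active pair has fewer than two points. By Lemma 3, $C^i$ and $C'^j$ are adjacent for small $\varepsilon$. They share at most one cluster, so by induction their separator lies in the span of $S(C^i)$, $S(C'^j)$ and $T$.

On pairs within $X$, the coefficients of these three functionals converge to those of $S(C),S(C'),T$. The limits are linearly independent, because some pair of points is joined only by $C$, some pair only by $C'$, and some pair by neither. For the last assertion, take $x,y$ joined only by $C$, and $z$ in another cluster of $C$. Then $C'$ separates $z$ from $x$ or from $y$. Since the separators converge to $L$, it lies in the required span.

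So assume that every active pair is a block with at least two points. Let $G$ be the union of the active blocks.

**Step 2: The kernel on pairs that meet $G$.** A generic segment in $E$ crosses one hyperplane at a time. If the active pair changes at a crossing, the hypotheses of Lemma 3(3) hold there, possibly with $C$ and $C'$ exchanged. Call the change a *$C$-step* if $i$ changes, and a *$C'$-step* if $j$ changes. As $E$ is convex, the steps connect all active blocks.

Each $C$-step has a constant $\mu$ in (5), independent of its direction. Consider two $C$-steps $(\alpha,\alpha')$ and $(\gamma,\gamma')$ with $\alpha,\gamma\subseteq C_i$. By (5) and the symmetry of $\varphi$, the constant of either step equals

$$\frac{\varphi(\alpha,\gamma)-\varphi(\alpha',\gamma)-\varphi(\alpha,\gamma')+\varphi(\alpha',\gamma')}{s(\alpha,\gamma)+s(\alpha',\gamma')},$$

whose denominator is positive. So $C$-steps that involve a common cluster of $C$ have the same constant. Along any walk of steps, successive $C$-steps involve a common cluster, since $C'$-steps leave $i$ unchanged. Thus all $C$-steps have one constant $\mu$. Likewise, all $C'$-steps have one constant $\mu'$. If there is no step of some type, set its constant to $0$.

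The function $\psi=\varphi(\alpha,\cdot)-\mu s(\alpha,\cdot)-\mu's'(\alpha,\cdot)$ is unchanged by every step, so it is the same for all active $\alpha$. That is,

$$\varphi(x,y)=\mu s(x,y)+\mu's'(x,y)+\psi(y)\qquad(x\in G,\ y\ne x).\tag{6}$$

By symmetry, $\psi$ is constant on $G$. It remains to show that $G=X$.

**Step 3: $G=X$.** Let $x\in C_i$. By locality and Lemma 2, $M_{ii'}[x](d_0)\le0$ for all $i'\ne i$. Call $x$ *$C$-tight* if equality holds for some $i'$, and define *$C'$-tight* similarly.

If $x$ is not $C$-tight, then $C_i$ is the only eligible cluster of $C$ at points of $E$ where $a$ is nearly a copy of $x$. So $C_i$ contains an active block. In the same way, a point that is tight for neither clustering lies in $G$.

If $x$ is $C$-tight, then $L$ is a non-zero multiple of some $M_{ii'}[x]$, by the choice of $d_0$. The form of this functional, with $\nu=0$, shows the following.

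- (a) Among pairs separated by $C$, $\varphi$ is non-zero exactly on the pairs $\{x,y\}$ with $y\in C_{i'}$.
- (b) On pairs avoiding $x$, $\varphi$ depends only on which clusters of $C$ contain the two points.
- (c) $\varphi$ vanishes on every pair that meets a cluster of $C$ other than $C_i,C_{i'}$.

If there were a second $C$-tight point $x'$, then (a), applied to both points, would force $C_i=\{x\}$ and $C_{i'}=\{x'\}$. Then $L$ would be a multiple of $d(x,x')$, which is impossible since $L$ changes sign on $U$. Likewise there is at most one $C'$-tight point. So $|X\setminus G|\le2$.

Suppose $x\notin G$. By symmetry we may assume that $x$ is $C$-tight, with $i,i'$ as above. For a $C'$-step $(\alpha,\alpha')$ and $y\in\alpha$, fact (b) gives $\varphi(\alpha,y)=\varphi(\alpha',y)$. Hence $\mu'=0$.

Since $k\ge3$, there is a third cluster $C_l$. Neither $C_l$ nor $C_{i'}$ has a $C$-tight point, so they contain active blocks $\alpha$ and $\gamma$, respectively. By (c) and (6), $\mu s(\alpha,y)+\psi(y)=0$ for all $y$. Taking $y\in\gamma$ shows that $\psi=0$ on $G$. Taking $y\in\alpha$ then gives $\mu=0$, and so $\psi=0$ everywhere.

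Thus $\varphi$ vanishes on every pair that meets $G$. Again $L$ is a multiple of a single coordinate, a contradiction. ∎

A distant cluster now determines the coefficients, up to a common factor.

**Lemma 5.** *The separator of any two adjacent clusterings $C,C'$ is a non-zero multiple of $S(C)-S(C')$.*

*Proof.* Delete the clusters common to $C$ and $C'$. By locality, the cells of the two remaining clusterings cover the restriction of $U$, and both meet it. No other cell meets this ball, since it would have an interior point there. So the remaining clusterings are adjacent, and by locality their separator is one for $C,C'$. The difference $S(C)-S(C')$ is unchanged. We may therefore assume that there is no common cluster.

Add a point $z$ of weight $1$, and let $\delta=\delta_{\{X,\{z\}\}}$. Take a closed ball $\mathcal B$ in the interior of $\mathcal D(X+z)$, centered on $L=0$, whose restriction lies in $U$.

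We claim that, for large $R$, every $(k+1)$-clustering output on $\mathcal B+R\delta$ has $\{z\}$ as a cluster. Otherwise, divide by $R$ and apply continuity. Some output on $\delta$ then joins $z$ to a point of $X$. Restricting to that cluster and one other contradicts locality and decisiveness.

By the claim and locality, $C\cup\{\{z\}\}$ and $C'\cup\{\{z\}\}$ are adjacent, as witnessed by the interior of $\mathcal B+R\delta$. Apply Lemma 3 to this pair. The limit rules depend only on cluster weights, so they can be fixed before $R$. By Lemma 2, if $R$ is large and $a$ is nearly a copy of $z$, then $\{z\}$ is the only eligible cluster in each clustering. Hence $C\cup\{\{z,a\}\}$ and $C'\cup\{\{z,a\}\}$ are adjacent when $a$ is light enough.

These clusterings have $k+1\ge3$ clusters, with exactly one in common. By locality, $L$ is their separator. By Lemma 4 its kernel has the form $\mu s+\mu's'+c$, where $s,s'$ now refer to the enlarged clusterings. But $L$ involves neither $z$ nor $a$. A pair $\{x,z\}$ with $x\in X$ gives $c=0$. The pair $\{z,a\}$ then gives $\mu+\mu'=0$. ∎

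**Theorem 4.1.** *In either model, an algorithm with the basic properties equals $\mathcal A_\beta$ for some real $\beta$.*

*Proof.* Fix $w[X]$, $k$, and a separator for each pair of $k$-clusterings. Let $O_C$ be the set of interior points of $\mathcal D(X)$ at which $C$ is the unique minimizer of $S$. This set is open and convex. It meets the interior of $K_C$ near $\delta_C$.

Suppose $O_C\not\subseteq K_C$. Choose a segment in $O_C$ from the interior of $K_C$ to a point outside $K_C$. By perturbing its ends, we may assume that it avoids all intersections of distinct separator hyperplanes. Its last point $d^*$ in $K_C$ lies in another cell $K_{C'}$.

No third cell contains $d^*$. Otherwise the three separators would define one hyperplane, with every two of the three cells on opposite sides of it. So $C$ and $C'$ are adjacent. Lemma 5 gives $S(C)=S(C')$ at $d^*$, contradicting $d^*\in O_C$.

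Thus $O_C\subseteq K_C$. The closure of $O_C$ is the set on which $C$ minimizes $S$, so every minimizer is output. Conversely, at an interior point of $K_C$ the only output is $C$, so $C$ is a minimizer there. Taking closures, $C$ is a minimizer on all of $K_C$. ∎

## 5 K-Means and Min-Sum

### 5.1 The Possible Exponents

We first show that the exponents in Table 1 have the basic properties, and then that all others violate duplication. For min-sum, the fact that copies need not be separated also appears in [9].

**Lemma 6.** *$\mathcal A_\beta$ has the basic properties in the Euclidean model for $\beta\in\{-1\}\cup[0,1]$, and in the general model for $\beta=1$.*

*Proof.* The objective is homogeneous in $w$, linear in $d$, and a sum over clusters. This gives invariance, reinforcement and locality. On $\delta_C$, the only $k$-clustering of cost zero is $C$. In particular the functionals $S_\beta(C)$ are distinct, and decisiveness follows.

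**Splitting.** From a cluster $B$ with $|B|\ge2$, we can split off a singleton without increasing the cost, and with a strict decrease if the cost of $B$ is positive. For $\beta=1$ this is clear. In the Euclidean model, the normalized weight distribution on $B$ is a mixture, with positive coefficients, of those on the sets $B\setminus\{x\}$. By the law of total variance, some $B\setminus\{x\}$ has variance at most $\mathrm{Var}(B)$, and strictly less if $\mathrm{Var}(B)>0$. The claim follows since $1+\beta\ge0$.

**Continuity.** The case $Y=X$ is immediate. Otherwise, extend an optimal $k$-clustering of $Y$ to $X$, compare it with $C$, and take limits. This shows that the restriction of $C$ to $Y$ costs at most the optimum on $Y$. If it had fewer than $k$ clusters, one of them would have positive cost, and splitting would beat the optimum.

**Duplication.** Consider a $k$-clustering that puts the two copies of $x$ in different clusters. By splitting, it suffices to find a partition of $X$ into at most $k$ clusters of no greater cost. Let $f_i(t)$, for $i=1,2$, be the cost of the $i$th of these two clusters when its copy has weight $t$. Minimize $f_1(t)+f_2(w(x)-t)$ over $0\le t\le w(x)$. If an endpoint attains the minimum, we are done.

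For $\beta=1$ the $f_i$ are affine. In the Euclidean model, let the rest of the cluster have weight $W$, mean $m$ and sum of squared errors $Q$. Then

$$f_i(t)=Q(W+t)^\beta+W\|x-m\|^2\big[(W+t)^\beta-W(W+t)^{\beta-1}\big],$$

with $f_i=0$ if the rest is empty. This is concave for $0\le\beta\le1$, so an endpoint attains the minimum.

For $\beta=-1$, consider an interior minimum. Let $W_i,m_i,V_i$ be the weight, mean and variance of cluster $i$ there, including its copy, and let $e_i=\|x-m_i\|^2$. Then

$$f_i'=(e_i-V_i)/W_i,\qquad f_i''=2(V_i-2e_i)/W_i^2.$$

As $f_1''+f_2''\ge0$, we have $e_i\le V_i$ for one $i$. As $f_1'=f_2'$, this holds for both. Put $p=W_1/(W_1+W_2)$ and $q=1-p$. The triangle and Cauchy–Schwarz inequalities give $\|m_1-m_2\|^2\le e_1/p+e_2/q$. So the union of the two clusters costs

$$pV_1+qV_2+pq\|m_1-m_2\|^2\le pV_1+qV_2+qe_1+pe_2\le V_1+V_2,$$

and merging them gives the required partition. ∎

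**Lemma 7.** *For all other exponents, $\mathcal A_\beta$ violates duplication.*

*Proof.* In each case $k=2$, and we lower the optimal cost by separating two copies of a point. Cases 1–3 cover the Euclidean model. Cases 1 and 4 cover the general model.

**Case 1: $\beta>1$.** On the unit-weight points $-1,0,1$, the optimum is $2^{\beta-1}$. Halving the middle point gives cost $(3/2)^{\beta-1}$.

**Case 2: $\beta<-1$.** Take $n$ unit-weight points with all dissimilarities $1$. A cluster of $j$ points costs $j^\beta(j-1)/2$, which is strictly decreasing for large $j$. Every $2$-clustering has a cluster with $n/2\le j<n$. So, for large $n$, the optimum exceeds $n^\beta(n-1)/2$. Isolating a very light copy of one point approaches that value.

**Case 3: $-1<\beta<0$.** Put $b=-\beta$ and $h=\sqrt b/2$. Place $y,y'$ at $(\pm1,0)$ with weights $1/2$, and place $x$ at $(0,h)$. When $x$ has weight $t$, the cluster $\{x,y,y'\}$ costs

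$$f(t)=(1+t)^{-b}+h^2t(1+t)^{-b-1}.$$

Since $f''(0)=b(b+1)/2>0$, the function $f$ is strictly convex on some interval $[0,\theta]$. Give $x$ weight $\theta$, and put $\tau=(f(\theta)-f(0))/\theta$.

Fix a large constant $g$. For large $W$, put $m=(0,gW^b)$ and define $V$ by $bV=\|x-m\|^2-\tau W^b$. Then $V=\Theta(W^{2b})$. Add a *cloud* of $N$ points $m+\sqrt V\,\mathbf e_j$, each of weight $W/N$, where the $\mathbf e_j$ are orthonormal and orthogonal to the plane.

Consider a cluster consisting of cloud weight $t$ and a set $B\subseteq\{x,y,y'\}$ of weight $u$. Up to an error of at most $V(W/N)^{1-b}$, it costs

$$c(t,B)=Vt(t+u)^{-b}+\Big(t\sum_{z\in B}w(z)\|z-m\|^2+Q_B\Big)(t+u)^{-b-1},$$

where $Q_B=\sum_{\{z,z'\}\subseteq B}w(z)w(z')d(z,z')$ and $c(0,\emptyset)=0$. We choose $N$ last, so that the error is negligible.

As $W\to\infty$, uniformly for $0\le t\le W/2$ and all $B,B'$,

$$\begin{aligned}
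c(t,B)-c(0,B)&\ge Vt(t+u)^{-b}-O(t)\ge(1-o(1))\,Vt\,(W/2)^{-b},\\
c(W,B')-c(W-t,B')&\le(1-b+o(1))\,Vt\,(W/2)^{-b}.
\end{aligned}$$

The second bound follows by differentiating on $[W/2,W]$. So, for large $W$, dividing the cloud does not lower the total of $c$.

Next, since $VW^{-1-b}\to0$,

$$c(W,B')=VW^{1-b}+\sum_{z\in B'}w(z)\,W^{-b}\big(\|z-m\|^2-bV\big)+o(1).$$

The factor multiplying $w(z)$ equals $\tau$ for $x$, and tends to $2gh+\tau$ for $y$ and $y'$. For large $g$, it is therefore best to keep $y,y'$ out of the cloud's cluster. Either placement of $x$ then gives total cost $VW^{1-b}+f(\theta)+o(1)$. Halving $x$ between the clusters replaces $f(\theta)$ by $f(\theta/2)+\tau\theta/2$, which is smaller by strict convexity.

**Case 4: $\beta<1$ in the general model.** Take two pairs of unit-weight points, with dissimilarity $1$ within each pair and very large dissimilarities between the pairs. Add a point of weight $2$ with dissimilarity $0$ to all four. The optimum is $4^{\beta-1}+2^{\beta-1}$. Halving the new point gives $2\cdot3^{\beta-1}$, which is smaller by strict convexity. ∎

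**Theorem 5.1.** *In the Euclidean model, an algorithm has the basic properties if and only if it is $\mathcal A_\beta$ for some $\beta\in\{-1\}\cup[0,1]$.*

*Proof.* Combine Theorem 4.1 with Lemmas 6 and 7. ∎

### 5.2 K-Means

**Theorem 5.2.** *In the Euclidean model, $k$-means is the only algorithm that has the basic properties and is convex.*

*Proof.* The convexity of $k$-means is classical, and we recall the argument. In an optimal clustering of distinct points, the means $m_i$ are distinct. Otherwise we could merge two clusters at no cost and then split at a gain.

Suppose $x\in C_i$ and $\|x-m_j\|\le\|x-m_i\|$ for some $j\ne i$. Then $x\ne m_i$, so $C_i\ne\{x\}$. Moving $x$ to $C_j$ changes the cost by

$$w(x)\left[\frac{w(C_j)}{w(C_j)+w(x)}\|x-m_j\|^2-\frac{w(C_i)}{w(C_i)-w(x)}\|x-m_i\|^2\right]<0,$$

a contradiction. So each cluster lies in the open Voronoi region of its mean, and the convex hulls are disjoint. The basic properties hold by Lemma 6.

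Conversely, an algorithm with the basic properties is some $\mathcal A_\beta$. If $\beta\ne0$, choose $u,v>0$ with $4u^\beta<v^\beta$. Place weights $u,v,\varepsilon$ at the points $0,1,2$ of a line, and take $k=2$. As $\varepsilon\to0$, joining $0$ and $2$ costs $(4u^\beta+o(1))\varepsilon$, and joining $1$ and $2$ costs $(v^\beta+o(1))\varepsilon$. Joining $0$ and $1$ costs a positive constant. For small $\varepsilon$ the output is $\{\{0,2\},\{1\}\}$, which violates convexity. ∎

The uniqueness argument uses convexity only on data sets of three collinear points.

Locality cannot be dropped from this theorem. Use $k$-means for $k\ge3$, and for $k=2$ maximize $\|v\|^2$, where $v=\sum_{x\in C_1}w(x)(x-m)$ and $m$ is the mean of $X$. This score is linear in $d$, homogeneous and continuous in $w$, and convex in the division of a point's weight. It vanishes when a cluster is empty, and on $\delta_C$ it is maximized only by $C$. So the other five basic properties hold. At an optimum no point can be moved at a gain, so $\langle x-m,v\rangle$ is positive on $C_1$ and negative on $C_2$, except at $x=m$. The algorithm is therefore convex. Unlike $k$-means, it always cuts through $m$ when $k=2$.

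### 5.3 Min-Sum

**Theorem 5.3.** *In the general model, min-sum is the only algorithm with the basic properties. In the Euclidean model, it is the only algorithm that has the basic properties and is consistent.*

*Proof.* The first statement follows from Theorem 4.1 and Lemmas 6 and 7.

The coefficients of $S_1(C')-S_1(C)$ are non-positive within the clusters of $C$ and non-negative between them. So min-sum is consistent in both models.

Conversely, suppose $\mathcal A_\beta$ is consistent in the Euclidean model. By Theorem 5.1 we may assume $-1\le\beta\le1$. Place $x,y$ at $(1,0)$ with weights $1/2$, and place $a$ at $(0,0)$ and $c$ at $(0,1)$ with weights $1$. The clusterings

$$C=\{\{x,y,a\},\{c\}\},\qquad C'=\{\{x,y\},\{a,c\}\}$$

both cost $2^{\beta-1}$. Every other $2$-clustering costs $2^\beta$, $(3/2)^\beta$ or $(5/2)^\beta$, which is larger.

The functional $S_\beta(C)-S_\beta(C')$ takes both signs on $\mathcal D(X)$, so its zero set contains interior points arbitrarily close to this data. Both clusterings are output at such a point. By consistency, both remain outputs when $d(x,y)$ is decreased slightly. The coefficients of $d(x,y)$ in their costs must therefore agree. This gives $2^{\beta-1}=1$, so $\beta=1$. ∎

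## 6 Conclusion

We have characterized $k$-means and min-sum by their input-output behaviour on weighted data. A user who accepts the basic properties is committed to exactly minimizing an objective $S_\beta$. On Euclidean data, asking for convex clusters then selects $k$-means, asking for consistency selects min-sum, and asking for both is impossible.

The results also apply to heuristics. Finding an optimal Euclidean $k$-means clustering is NP-hard even for $k=2$ [4]. So, unless $\mathrm P=\mathrm{NP}$, every convex algorithm for which an output can be found in polynomial time violates a basic property.

Our proofs use data of unbounded dimension, and we have not shown that all six properties are independent. It remains open whether continuity can be dropped, and whether a similar characterization holds in a fixed dimension. Characterizing $k$-median, Ward's method and average-linkage in these terms is a natural next step.
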